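# Conjugate gradient methods with prescribed stepsizes need $2n$ iterations for quadratic termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the conjugate gradient method minimizes a strictly convex quadratic function of $n$ variables within $n$ iterations. Liu, Ni, Liu and Sun (arXiv:2303.13345) gave a subspace minimization conjugate gradient method that terminates within three iterations for $n=2$, using a Cauchy step followed by unit steps. They suggested that the traditional direction $-g_k+\beta_kd_{k-1}$ cannot do the same. We prove this for the same stepsizes and give a lower bound in every dimension $n\ge2$. If the stepsizes are nonzero and fixed in advance, then any Borel rule that computes $\beta_k$ from the observed function values and gradients needs at least $2n$ iterations on almost every strictly convex quadratic. The bound persists when line searches are allowed in the first $\max\{1,n-2\}$ iterations. If the stepsizes and the spectrum are confined to compact positive intervals, the worst-case relative gradient norm before iteration $2n$ is bounded away from zero, uniformly over all rules. The number $2n$ is sharp. For any prescribed stepsizes in $(0,1/L]$, we give a rule that terminates within $2n$ iterations whenever the Hessian has norm at most $L$. For such problems $n+1$ iterations would suffice if the eigenvalues were known beforehand.

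## 1 Introduction

We study the minimization of the quadratic function
$$f(x)=f_0+g_0^T(x-x_0)+\tfrac12(x-x_0)^TA(x-x_0),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $n\ge2$, $A$ is symmetric positive definite and $g_0\ne0$. A traditional conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.2}$$
Here $g_k=\nabla f(x_k)$, $\alpha_k$ is the stepsize and $\beta_k$ is the conjugate parameter. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. With exact line searches, the parameter of Hestenes and Stiefel [11] gives termination within $n$ iterations.

Termination can be retained without line searches if the form (1.2) is given up. Dixon [7] and Nazareth [14] achieved this with additional vectors, and Ansari-Önnestam and Forsgren [2] did so with a quasi-Newton matrix built from two directions. Goujaud, Taylor and Dieuleveut [10] obtained $n$-step termination for a heavy-ball method whose stepsize and momentum are both computed from the optimal value of $f$.

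For gradient methods, where $\beta_k=0$, termination comes from the stepsizes. Yuan [18] obtained it in three steps for $n=2$, and Xie et al. [17] in five steps for $n=3$. The method of Fletcher [9] recovers the eigenvalues of $A$ from past gradients and then removes them one by one.

The subspace minimization conjugate gradient (SMCG) methods of Yuan and Stoer [19] use directions $u_kg_k+v_ks_{k-1}$ with two adaptive coefficients. Dai and Kou [5] established a two-dimensional termination property for them. Earlier, they had derived a family of parameters $\beta_k$ by projecting the memoryless BFGS direction onto the line $-g_k+\mathbb Rd_{k-1}$ [4]. Liu, Ni, Liu and Sun [12] projected it onto the plane spanned by $g_k$ and $s_{k-1}$ instead. For $n=2$, their method with unit scaling factor terminates within three iterations when the first step is a Cauchy step and the others are unit steps [12, Theorem 2.1].

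Liu et al. attribute this property to the coefficient $u_k$. They remark, without proof, that traditional methods seem unable to share it in the absence of exact line searches [12, Remark 3]. Some restriction on the stepsizes is implicit here, since with a free $\alpha_k$ the step $\alpha_kd_k$ can be any vector $ug_k+vs_{k-1}$ with $u\ne0$. The restriction that matches their theorem is that the stepsizes are prescribed. Methods of this kind have also been studied for their own sake, for example by Dai [3] and by Wang and Ye [16]. This leads to the following question: *if the stepsizes are prescribed and $\beta_k$ may use all the information collected so far, how many iterations does termination require?*

The only lower bounds we know of for this question are the general ones for Krylov methods. The dimension of the Krylov subspace gives $n$ (see, e.g., [13]), and the usual adversary argument [15] adds one iteration. We show that the answer is $2n$, in the following sense.

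- For any prescribed nonzero stepsizes and any Borel rule for $\beta_k$, at least $2n$ iterations are needed for almost every $A$. This remains true if the first $\max\{1,n-2\}$ stepsizes come from line searches (Theorem 2.1). The case $n=2$ confirms the remark in [12] for the stepsizes used there.
- If the stepsizes and the spectrum are confined to compact positive intervals, no sequence of rules can make the worst-case error before iteration $2n$ tend to zero (Theorem 2.2).
- For prescribed stepsizes in $(0,1/\|A\|]$, real parameters $\beta_k$ computed from the gradients give termination within $2n$ iterations. For arbitrary prescribed nonzero stepsizes, $3n-1$ iterations suffice (Theorem 3.1).

The lower bound uses the classical idea of revealing a tridiagonal matrix one column at a time (cf. [15]). The new step is an analysis of the zeros and poles of the conjugate parameters as functions of the last three entries of that matrix. The upper bound learns the spectrum first, as in [9], and then requires a real solution of an inverse eigenvalue problem. We obtain one by topological degree, a tool that Alexander [1] used for the complex additive inverse eigenvalue problem.

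Section 2 defines the class of methods and proves the lower bound. Section 3 presents a method that attains it. The last section contains conclusions and open cases.

## 2 A lower bound for all choices of the conjugate parameter

We first express the problem in terms of polynomials. We then treat the cases $n=2$ and $n\ge3$, and finally derive the two theorems. Throughout this section, $x_0,f_0,g_0$ are fixed and
$$N=2n-1.$$

### 2.1 The methods and their residual polynomials

Let $\mathcal I_k=(x_j,f(x_j),g_j)_{0\le j\le k}$ be the information available at $x_k$, and let $p=\max\{1,n-2\}$.

**Assumption 2.1.** The method has the form (1.2) with all $\alpha_k\ne0$, and

1. $\beta_k$ is a real function of $\mathcal I_k$;
2. for $k<p$, $\alpha_k$ is a real function of $\mathcal I_k$ and $Ad_k$;
3. for $k\ge p$, $\alpha_k$ is a real function of $\mathcal I_p$.

Condition 1 places no restriction on memory, on the sign of $\beta_k$, or on descent. Condition 2 allows any line search that returns a nonzero stepsize. Condition 3 says that the remaining stepsizes are fixed once $x_p$ has been reached. Every prescribed sequence of nonzero stepsizes is covered, and so is a Cauchy step followed by unit steps.

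Put $\gamma_k=\alpha_k\beta_k/\alpha_{k-1}$ for $k\ge1$, so that $s_k=-\alpha_kg_k+\gamma_ks_{k-1}$. It is useful to admit the value $\gamma_k=\infty$. We therefore write $\gamma_k=\xi_k/\eta_k$ with $(\xi_k,\eta_k)\neq(0,0)$, and define polynomials in $\lambda$ by
$$\begin{aligned}&P_1=1-\alpha_0\lambda,&&\Delta_1=-\alpha_0\lambda,\\ &P_{k+1}=\eta_kP_k+\Delta_{k+1},\qquad&&\Delta_{k+1}=\xi_k\Delta_k-\eta_k\alpha_k\lambda P_k .\end{aligned} \tag{2.1}$$
We also put $P_0=1$. Rescaling a pair $(\xi_k,\eta_k)$ only rescales the later polynomials. Unless stated otherwise, each pair is $(\gamma_k,1)$ or $(1,0)$. For an actual run of (1.2),
$$g_k=P_k(A)g_0,\qquad y_{k-1}=\Delta_k(A)g_0 .$$

The following properties follow from (2.1) by induction.

**(P1)** For $k\ge1$, $P_k$ and $\Delta_k$ are nonzero and have the same degree. From $k$ to $k+1$, this degree increases by one if $\eta_k\ne0$ and is unchanged if $\eta_k=0$.

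**(P2)** $\Delta_k(0)=0$ and $P_k(0)=\eta_1\cdots\eta_{k-1}$. If all $\eta_j=1$, the leading coefficient of $P_k$ is $\prod_{j<k}(-\alpha_j)$.

**(P3)** If $\gamma_k=0$ and $m>k$, then $P_m=P_k\widetilde P$, where $\widetilde P$ is generated by (2.1) from $\alpha_k,\dots,\alpha_{m-1}$ and $\gamma_{k+1},\dots,\gamma_{m-1}$.

For almost every $A$, the vectors $g_0,Ag_0,\dots,A^{n-1}g_0$ are linearly independent. The Lanczos process then gives
$$A=QTQ^T, \tag{2.2}$$
where $Q$ is orthogonal, $Qe_1=g_0/\|g_0\|$, and $T$ is symmetric tridiagonal with positive off-diagonal entries. Write the trailing $2\times2$ block of $T$ as
$$\begin{pmatrix}a&\sqrt b\\ \sqrt b&t\end{pmatrix}.$$
Let $\omega$ consist of $Q$ and all the other entries of $T$, and let $\chi(\lambda)=\det(\lambda I-T)$. Since $\chi$ is the minimal polynomial of $g_0$ with respect to $A$,
$$P_k(A)g_0=0\iff\chi\text{ divides }P_k. \tag{2.3}$$

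**Lemma 2.1.** *Let Assumption 2.1 hold and let $A$ be given by (2.2). Then all the stepsizes and $\gamma_1,\dots,\gamma_{n-1}$ are independent of $t$. If $n\ge3$, all the stepsizes and $\gamma_1,\dots,\gamma_{n-2}$ depend only on $\omega$.*

*Proof.* For $k<n$, the vector $d_k$ lies in the span of the first $k+1$ columns of $Q$. Hence $Ad_k$ is determined by $d_k$, $Q$ and the first $k+1$ columns of $T$. Moreover, $\mathcal I_k$ determines $d_k$, while $\mathcal I_k$ and $Ad_k$ together determine $\alpha_k$ and $\mathcal I_{k+1}$.

By induction, $\mathcal I_k$ and $\alpha_0,\dots,\alpha_{k-1}$ depend only on $Q$ and the first $k$ columns of $T$. The first $n-1$ columns do not contain $t$, and the first $n-2$ contain none of $a,b,t$. The lemma now follows from Assumption 2.1. ∎

Thus $\gamma_{n-1}$ is the last parameter chosen with incomplete knowledge of $A$. We will allow $\gamma_n,\dots,\gamma_{N-1}$ to be completely arbitrary.

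### 2.2 The two-dimensional case

**Lemma 2.2.** *Let $n=2$. Fix $a,b>0$, nonzero real $\alpha_0,\alpha_1,\alpha_2$, and $\gamma_1\in\mathbb R\cup\{\infty\}$. There are at most two values $t>b/a$ for which $\chi$ divides $P_3$ for some $\gamma_2\in\mathbb R\cup\{\infty\}$.*

*Proof.* Put $\delta=at-b>0$ and $h=a+b/a$. Then $\chi=\lambda^2-(h+\delta/a)\lambda+\delta$. If $\eta_1\eta_2=0$, then $P_3$ is nonzero, has degree at most two and vanishes at $0$. So $\chi$ does not divide it.

Let $\gamma_1,\gamma_2$ be finite and put $\kappa=-\alpha_0\alpha_1\alpha_2$. By (P2), divisibility means that $P_3=(\kappa\lambda+1/\delta)\chi$. The coefficients of $\lambda^2$ and $\lambda$ on the right form the point
$$(-\kappa h,\,-1/a)+\delta^{-1}(1,\,-h)+\kappa\delta\,(-1/a,\,1).$$
The last two vectors have determinant $1-h/a=-b/a^2\ne0$. This point therefore runs injectively along a hyperbola as $t$ varies.

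On the other hand, $P_3=(1-\alpha_2\lambda)P_2+\gamma_2\Delta_2$. Its two coefficients lie on a straight line that does not depend on $t$. The line meets the hyperbola at most twice. ∎

### 2.3 The case $n\ge3$

The idea is as follows. A parameter $\gamma_k$ that varies with $A$ must have zeros and poles after continuation to complex data. At such points $P_N$ factorizes, and when $N=2n-1$ the factorization imposes too many conditions on $\chi$. We make this precise with valuations, which require no regularity of the rule for $\beta_k$.

A valuation on a field $K$ is a map $\nu:K\to\mathbb R\cup\{\infty\}$ such that $\nu(x)=\infty$ exactly for $x=0$, $\nu(xy)=\nu(x)+\nu(y)$, and $\nu(x+y)\ge\min\{\nu(x),\nu(y)\}$. It is trivial on a subfield if it vanishes on the nonzero elements of that subfield. Its residue field is $\{\nu\ge0\}/\{\nu>0\}$, and $\bar x$ denotes the residue of $x$.

For $H\in K[\lambda]$, let $\nu(H)$ be the least valuation of a coefficient. If $H\neq0$, divide $H$ by a coefficient of least valuation and take residues. The result is a nonzero polynomial $[H]$, defined up to a nonzero constant factor. We write $\doteq$ for equality up to such a factor. We use three standard facts (see [8]).

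- $[H_1H_2]\doteq[H_1][H_2]$ (Gauss's lemma).
- A valuation extends to every extension field.
- If $t$ is transcendental over $K$, there is an extension to $K(t)$ for which $\nu(t)=0$ and $\bar t$ is transcendental over the residue field of $K$. It is called the Gauss extension in $t$.

The first lemma produces poles.

**Lemma 2.3.** *Let $\mathbb F\subset E\subset K$ be fields with $\mathbb F$ algebraically closed. Let $\mathcal V$ be a family of valuations of $E$ that contains the trivial one. Suppose that each element of $E\setminus\mathbb F$ has a negative value under some member of $\mathcal V$. Then, for each $\gamma\in K\setminus\mathbb F$, some member of $\mathcal V$ extends to a valuation $\nu$ of $K$ with $\nu(\gamma)<0$.*

*Proof.* It suffices to construct $\nu$ on $E(\gamma)$. If $\gamma$ is transcendental over $E$, take minus the degree in $\gamma$, which extends the trivial valuation.

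Otherwise, the minimal polynomial of $\gamma$ over $E$ has a coefficient outside $\mathbb F$. Choose a member of $\mathcal V$ that is negative on this coefficient and extend it to a splitting field. Up to sign, the coefficient is an elementary symmetric function of the roots, so some root $\gamma'$ has a negative value. Pull the valuation back along the $E$-isomorphism $E(\gamma)\to E(\gamma')$. ∎

The next lemma describes $P_N$ at a zero or a pole of $\gamma_k$, however the later parameters behave.

**Lemma 2.4.** *Consider (2.1) over a field with a valuation $\nu$ such that $\nu(\alpha_j)=0$ for all $j$. For $1\le k\le N-1$, there are nonzero polynomials $U_k,V_k$ with $\deg U_k\le N-k$ and $\deg V_k\le N-k-1$ such that*
$$P_N=\eta_kU_kP_k+\xi_kV_k\Delta_k, \tag{2.4}$$
$$\text{the coefficient of }\lambda^{N-k}\text{ in }U_k\text{ equals }U_k(0)\prod_{j=k}^{N-1}(-\alpha_j). \tag{2.5}$$
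*If in addition $\nu(P_k)=\nu(\Delta_k)$, then*
$$[P_N]\doteq\begin{cases}[U_k][P_k],&\text{if }\nu(\xi_k)>\nu(\eta_k),\\ [V_k][\Delta_k],&\text{if }\nu(\xi_k)<\nu(\eta_k).\end{cases} \tag{2.6}$$

*Proof.* Set $U_{N-1}=1-\alpha_{N-1}\lambda$, $V_{N-1}=1$, and
$$V_{k-1}=\eta_kU_k+\xi_kV_k,\qquad U_{k-1}=\eta_kU_k-\alpha_{k-1}\lambda V_{k-1}. \tag{2.7}$$
Backward induction with (2.1) gives (2.4), (2.5) and the degree bounds. We claim that $U_k,V_k\ne0$ and
$$\nu(U_k)=\nu(V_k),\qquad \deg[U_k]=\deg[V_k]+1. \tag{2.8}$$
This holds for $k=N-1$. Assume it for $k$ and consider two cases.

(i) $\nu(\xi_k)\ge\nu(\eta_k)$. Since $\deg[U_k]>\deg[V_k]$, the leading term of $[U_k]$ is not cancelled in the first formula of (2.7). Thus $\nu(V_{k-1})=\nu(\eta_kU_k)$ and $\deg[V_{k-1}]=\deg[U_k]$. In the second formula, the leading term of $\lambda[V_{k-1}]$ is then not cancelled. This gives (2.8) for $k-1$.

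(ii) $\nu(\xi_k)<\nu(\eta_k)$. Now $\nu(V_{k-1})=\nu(\xi_kV_k)<\nu(\eta_kU_k)$. Hence $\nu(U_{k-1})=\nu(V_{k-1})$ and $[U_{k-1}]\doteq\lambda[V_{k-1}]$, which again gives (2.8).

By (2.8), in each case of (2.6) one term of (2.4) has strictly smaller valuation than the other. Only that term survives in $[P_N]$. ∎

We can now prove the key result.

**Lemma 2.5.** *Let $n\ge3$. Let $\mathbb F\subset\mathbb C$ be an algebraically closed field that contains the nonzero numbers $\alpha_0,\dots,\alpha_{N-1}$, the numbers $\xi_1,\dots,\xi_{n-2}$, and the entries of $T$ outside its trailing $2\times 2$ block. Suppose that $a,b$ are algebraically independent over $\mathbb F$, and that $t$ is transcendental over $K_1=\mathbb F(a,b,\xi_{n-1})$. Then $\chi$ does not divide $P_N$ for any $\gamma_n,\dots,\gamma_{N-1}\in\mathbb C\cup\{\infty\}$.*

*Proof.* Let $G$ be the characteristic polynomial of the leading block of $T$ of order $n-2$. Let $F$ be that of the leading block of order $n-1$, with $a$ replaced by $0$. Both belong to $\mathbb F[\lambda]$. They are coprime, being consecutive characteristic polynomials of a tridiagonal matrix with nonzero off-diagonal entries. Expanding the determinant gives
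$$\chi=(\lambda-t)(F-aG)-bG. \tag{2.9}$$

Suppose that $P_N=\chi R$. All these polynomials have coefficients in $K=K_1(t,\xi_n,\dots,\xi_{N-1})$. By (P1), $\deg P_N\le\deg P_k+N-k$, so
$$\deg R\le\deg P_k+n-1-k,\qquad 1\le k\le N. \tag{2.10}$$
Every valuation below is trivial on $\mathbb F$, and we regard $\mathbb F$ as a subfield of its residue field. The argument has three steps.

**(i) We have $\gamma_{n-1}\in\mathbb F\cup\{\infty\}$.**

Suppose not. On $E=\mathbb F(a,b)$, let $\mathcal V$ consist of the following valuations:

- the trivial valuation;
- the order of vanishing along each irreducible polynomial of $\mathbb F[a,b]$;
- the valuation $\nu_\infty$ equal to minus the weighted degree, where $a$ has weight $1$ and $b$ has weight $2$.

A nonconstant rational function either has a nonconstant denominator in lowest terms or is a polynomial of positive degree. Hence Lemma 2.3 applies to $1/\gamma_{n-1}$. It gives a valuation $\nu$ of $K_1$, extending a member of $\mathcal V$, with $\nu(\gamma_{n-1})>0$. We extend $\nu$ to $K$ in one of two ways.

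(a) $\nu|_E\ne\nu_\infty$. Then $\nu(a),\nu(b)\ge0$. The residues $\bar a,\bar b$ are not both in $\mathbb F$. This is clear for the trivial valuation, and otherwise holds because no irreducible polynomial divides both $a-a_0$ and $b-b_0$ for $a_0,b_0\in\mathbb F$. Take the Gauss extension in $t$ and then any extension to $K$. We obtain the monic polynomial
$$[\chi]=(\lambda-\bar t)(F-\bar aG)-\bar bG .$$
Suppose that $[\chi](\zeta)\in\mathbb F$ for some $\zeta\in\mathbb F$. The transcendence of $\bar t$ gives $F(\zeta)=\bar aG(\zeta)$, and hence $\bar bG(\zeta)\in\mathbb F$. Coprimality gives $G(\zeta)\ne0$, so $\bar a,\bar b\in\mathbb F$, which is impossible. Therefore
$$[\chi](\zeta)\notin\mathbb F\quad\text{for all }\zeta\in\mathbb F. \tag{2.11}$$

(b) $\nu|_E=\nu_\infty$. Put $t'=t-b/a$ and $\sigma=b/a^2$. By (2.9),
$$-\chi/a=(\lambda-t')(G-F/a)+\sigma F .$$
Here $\nu(1/a)=1$ and $\nu(\sigma)=0$. Take the Gauss extension in $t'$ and then any extension to $K$. Then
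$$[\chi]\doteq(\lambda-\bar t')G+\bar\sigma F,\qquad\bar\sigma\ne0 .$$
This polynomial has degree less than $n$. It has no zero in $\mathbb F$, since such a zero would be common to $G$ and $F$.

In both cases $[\chi]$ has no zero in $\mathbb F$. Since $P_{n-1},\Delta_{n-1}\in\mathbb F[\lambda]$, (2.6) gives
$$[\chi][R]\doteq[U_{n-1}]\,P_{n-1}.$$
All zeros of $P_{n-1}$ lie in $\mathbb F$, so $P_{n-1}$ divides $[R]$. By (2.10), $\deg R\le\deg P_{n-1}$. Hence $[R]\doteq P_{n-1}$ and $[\chi]\doteq[U_{n-1}]$.

By (2.5), the coefficient of $\lambda^n$ in $[\chi]$ is therefore $\kappa[\chi](0)$ for some nonzero $\kappa\in\mathbb F$. In case (a) this gives $[\chi](0)=1/\kappa$, contrary to (2.11). In case (b) it gives $[\chi](0)=0$, which is also impossible.

**(ii) We have $\gamma_k\in\mathbb F\cup\{\infty\}$ for $n\le k\le N-1$.**

Suppose not, and let $k$ be the least index for which this fails. Then $P_k,\Delta_k\in\mathbb F[\lambda]$. Put $(z_1,z_2,z_3)=(-t,-a,at-b)$. These numbers are algebraically independent over $\mathbb F$, and
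$$\chi=\lambda F+z_1F+z_2\lambda G+z_3G .$$
The polynomials $\lambda F,F,\lambda G,G$ are linearly independent, because $F$ and $G$ are coprime and $\deg F\ge2$.

Apply Lemma 2.3 with $E=\mathbb F(z_1,z_2,z_3)$. Let $\mathcal V$ consist of the trivial valuation, the orders of vanishing along irreducible polynomials in $z_1,z_2,z_3$, and minus the total degree. We obtain a valuation $\nu$ of $K$ with $\nu(\gamma_k)<0$, and
$$[\chi]\doteq c_0\lambda F+c_1F+c_2\lambda G+c_3G .$$
Here $(c_0,\dots,c_3)$ is the residue of $(1,z_1,z_2,z_3)/z_1$ for the degree valuation, and of $(1,z_1,z_2,z_3)$ for the others. We claim that
$$\text{the }\mathbb F\text{-linear relations among }c_0,\dots,c_3\text{ form a space of dimension at most one.} \tag{2.12}$$
For the trivial valuation there is no nonzero relation. For the order along an irreducible polynomial, a relation is a multiple of that polynomial of degree at most one. For the degree valuation, the relations are the multiples of $c_0=0$. This proves (2.12).

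Now (2.6) gives
$$[\chi][R]\doteq[V_k]\,\Delta_k .$$
By (P1) and (2.10), $\deg R<\deg\Delta_k$. Thus $[\chi]$ shares a zero $\zeta\in\mathbb F$ with $\Delta_k$. Since $\deg V_k\le n-2$, one of the following also holds:

- the coefficient of $\lambda^n$ in $[\chi]$ is zero;
- $[\chi]$ is divisible by $(\lambda-\zeta)(\lambda-\zeta')$ for some $\zeta'\in\mathbb F$, possibly equal to $\zeta$. Its divided difference at $\zeta,\zeta'$ then vanishes.

Together with $[\chi](\zeta)=0$, either alternative gives two $\mathbb F$-linear relations among $c_0,\dots,c_3$. To see that they are independent, choose $a_0\in\mathbb F$ such that $H=F-a_0G$ does not vanish at $\zeta$ or, in the second alternative, at $\zeta'$. Both $H$ and $(\lambda-\zeta)H$ lie in the span of $\lambda F,F,\lambda G,G$. The polynomial $H$ violates the first relation, while $(\lambda-\zeta)H$ satisfies the first and violates the second. This contradicts (2.12).

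**(iii) Conclusion.**

By (i) and (ii), $P_N$ is a nonzero polynomial over $\mathbb F$. Its monic factor $\chi$ then also has coefficients in $\mathbb F$. By the linear independence of $\lambda F,F,\lambda G,G$, this forces $t\in\mathbb F$, a contradiction. ∎

### 2.4 The lower bound and its uniform version

**Theorem 2.1.** *Let $n\ge2$, and consider a method satisfying Assumption 2.1 in which $\alpha_k$ and $\beta_k$ are given by Borel functions. Then, for Lebesgue-almost every symmetric positive definite $A$,*
$$g_k\ne0\qquad\text{for all }k\le2n-1 .$$

*Proof.* The pairs $(Q,T)$ in (2.2) form a manifold of dimension
$$\tfrac12(n-1)(n-2)+(2n-1)=\tfrac12n(n+1).$$
The smooth map $(Q,T)\mapsto A$ therefore sends null sets to null sets. Its image contains almost every positive definite matrix. So it suffices to show that the Borel set of $(\omega,a,b,t)$ for which the method terminates by iteration $N$ is null.

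Suppose that $g_j=0$ with $j\le N$. By (2.3), $\chi$ divides $P_j$, and in particular $j\ge n$. Replace $\gamma_k$ by $0$ for $k\ge j$. By (P3), $\chi$ then divides $P_N$, and $\gamma_1,\dots,\gamma_{n-1}$ are unchanged.

If $n=2$, Lemmas 2.1 and 2.2 show that this happens for at most two values of $t$ for each $(\omega,a,b)$.

If $n\ge3$, fix $\omega$. By Lemma 2.1, the field $\mathbb F$ in Lemma 2.5 can be chosen countable and independent of $a,b,t$. Almost every pair $(a,b)$ is algebraically independent over $\mathbb F$. For such a pair, $K_1$ is countable and does not depend on $t$. Lemma 2.5 then excludes all but countably many $t$.

In both cases, Fubini's theorem completes the proof. ∎

**Remark 1.** For $n=2$, with a Cauchy step followed by unit steps, every Borel rule for $\beta_k$ needs at least four iterations on almost every quadratic. This includes the Dai–Kou family [4] with any Borel choice of scaling factors. The three-step termination in [12, Theorem 2.1] is therefore lost if $u_k$ is replaced by $-1$, however $v_k$ is redesigned.

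**Remark 2.** Let $n\ge3$ and run the classical method with exact line searches for $n-2$ iterations. Two more such iterations would solve the problem. If the stepsizes are frozen at this point, Theorem 2.1 shows that almost always at least $n+2$ more are needed.

Since Lemmas 2.2 and 2.5 allow infinite parameters, compactness gives a bound on approximate termination. No measurability is needed for it.

**Theorem 2.2.** *Let $n\ge2$, $0<\mu<L$ and $0<\alpha_{\min}\le\alpha_{\max}$. There is a constant $c>0$, depending only on these numbers, with the following property. Suppose that a method satisfies Assumption 2.1 and has stepsizes in $[\alpha_{\min},\alpha_{\max}]$ whenever $\mu I\preceq A\preceq LI$. Then, for some such $A$,*
$$\min_{0\le k\le2n-1}\|g_k\|\ge c\,\|g_0\| .$$

*Proof.* Fix $\omega$ and a compact box of triples $(a,b,t)$, with nonempty interior, on which $b>0$ and $\mu I\preceq T\preceq LI$. This is possible near $T=\frac12(\mu+L)I$. Normalize each $(\xi_k,\eta_k)$ to lie on the unit circle, and denote the resulting polynomial $P_N$ by $\widehat P_N$. For $n\ge3$ put
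$$c'=\min_{\alpha,\gamma_1,\dots,\gamma_{n-2}}\ \max_{a,b}\ \min_{\gamma_{n-1}}\ \max_t\ \min_{\gamma_n,\dots,\gamma_{N-1}}\|\widehat P_N(T)e_1\|. \tag{2.13}$$
Here $\alpha\in[\alpha_{\min},\alpha_{\max}]^N$, each $\gamma_k$ stands for a point of the circle, and $(a,b,t)$ ranges over the box. By continuity and compactness, every extremum is attained.

For any choice in the first minimum, take a countable field $\mathbb F$ as in Lemma 2.5 and choose $a,b$ algebraically independent over it. For any $\gamma_{n-1}$, choose $t$ transcendental over $K_1$. The innermost minimum is then positive by Lemma 2.5. Hence $c'>0$. For $n=2$, move the minimum over $\alpha$ next to that over $\gamma_1$, and use Lemma 2.2 to obtain $c'>0$.

By Lemma 2.1, a given method makes its choices in the order shown in (2.13). Select $(a,b)$, and then $t$, as maximizers in response to them. For finite real parameters, $\widehat P_N=\pm P_N\prod_k(1+\gamma_k^2)^{-1/2}$. The selected matrix therefore satisfies $\|P_N(T)e_1\|\ge c'$ for all real $\gamma_n,\dots,\gamma_{N-1}$.

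For $n\le j\le N$, keep the parameters of the method for $k<j$ and set $\gamma_k=0$ for $k\ge j$. This yields
$$c'\|g_0\|\le(1+\alpha_{\max}L)^{N-j}\|g_j\| .$$
For $j<n$, the ratio $\|g_j\|/\|g_0\|$ is at least the distance from $e_1$ to the span of $Te_1,\dots,T^{n-1}e_1$. This distance is positive and continuous on the box, so it has a positive minimum. The two estimates prove the theorem. ∎

## 3 A conjugate gradient method attaining the lower bound

In this section the stepsizes form a prescribed sequence known to the method, and the parameters $\gamma_k$ are finite and real. After at most $n$ gradient steps, the relevant eigenvalues can be computed from the gradients. It remains to make them zeros of a residual polynomial, with one parameter for each eigenvalue. The difficulty is to show that the resulting polynomial equations have a real solution.

### 3.1 An inverse eigenvalue problem

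**Lemma 3.1.** *Let $r\ge1$, $\alpha_0,\dots,\alpha_r\in(0,1/L]$ and $\lambda_1,\dots,\lambda_r\in(0,L]$. Then there are real numbers $\gamma_1\ge0$ and $\gamma_2,\dots,\gamma_r\le0$ such that $\prod_{i=1}^r(\lambda-\lambda_i)$ divides $P_{r+1}$.*

*Proof.* By scaling we may take $L=1$. In view of (P2), we have to solve
$$P_{r+1}=H,\qquad H(\lambda)=\Big(1-\lambda\prod_{j=0}^r\alpha_j\prod_{i=1}^r\lambda_i\Big)\prod_{i=1}^r\Big(1-\frac{\lambda}{\lambda_i}\Big). \tag{3.1}$$
The constant and leading coefficients agree automatically. Thus (3.1) is a system of $r$ equations for $\gamma\in\mathbb R^r$. Let
$$O_r=\{\gamma\in\mathbb R^r:\ \gamma_1>0,\ \gamma_2,\dots,\gamma_r<0\}.$$
The proof has three steps.

**(i) The solutions are locally bounded.** Let $\|\gamma\|\to\infty$ while the $\alpha_j$ converge to positive limits. Normalize the pairs $(\xi_k,\eta_k)$ to the unit circle and pass to a subsequence along which they converge. By (P1), the normalized polynomial has a nonzero limit, whereas $\eta_1\cdots\eta_r\to0$. Hence $P_{r+1}$, which is their quotient, is unbounded. The solutions of (3.1) therefore stay bounded when the $\alpha_j$ and $\lambda_i$ vary in a compact subset of $(0,1]$. By taking limits, it suffices to treat the case in which all $\lambda_i<1$.

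**(ii) There is no solution on $\partial O_r$ when all $\lambda_i<1$.** If $\gamma_k=0$, then (P3) writes $P_{r+1}=P_k\widetilde P$ with two nonconstant factors. By (P2), the zeros of each factor have product at least $1$. Each factor thus has a zero outside $(0,1)$. But $H$ has only one such zero, counted with multiplicity.

By (i), (ii) and the homotopy invariance of the Brouwer degree [6, Chapter 1], the system (3.1) has a degree $D_r$ on $O_r$ that does not depend on $\alpha_j\in(0,1]$ or $\lambda_i\in(0,1)$. A nonzero degree implies the existence of a solution. If all solutions in $O_r$ have a nonsingular Jacobian, their number has the parity of $D_r$.

**(iii) The degree $D_r$ is odd.** We may take all $\alpha_j=1$. For $r=1$ we have $P_2=(1-\lambda)^2-\gamma_1\lambda$. The only solution is $\gamma_1=(1-\lambda_1)^2/\lambda_1>0$, and it is nonsingular.

Let $r\ge2$ and suppose that $D_{r-1}$ is odd. The right-hand sides $H_0$ of the system of size $r-1$, for distinct $\lambda_1,\dots,\lambda_{r-1}\in(0,1)$, fill an open set of coefficient vectors. By Sard's theorem we can choose one that is a regular value. The set $S$ of solutions of $P_r=H_0$ in $O_{r-1}$ then has odd cardinality. As $\lambda_r\to1$, we have $H\to(1-\lambda)H_0$.

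At $\lambda=1$, the recurrence (2.1) gives $P_2(1)=\Delta_2(1)=-\gamma_1$ and
$$P_{k+1}(1)=\gamma_k\Delta_k(1),\qquad\Delta_{k+1}(1)=P_{k+1}(1)-P_k(1).$$
By induction, for $k\ge2$,
$$\operatorname{sign}P_k(1)=\operatorname{sign}\Delta_k(1)=(-1)^{k-1}\quad\text{if }(\gamma_1,\dots,\gamma_{k-1})\in O_{k-1}. \tag{3.2}$$

We claim that the solutions of $P_{r+1}=(1-\lambda)H_0$ in $\overline{O_r}$ are exactly the points of $S\times\{0\}$. These points are clearly solutions. Conversely, any solution has $P_{r+1}(1)=0$, so (3.2) shows that some $\gamma_k=0$. The zeros of $(1-\lambda)H_0$ lie in $(0,1)$, except for a simple zero at $1$ and a simple zero greater than $1$. In $P_{r+1}=P_k\widetilde P$, the factor without the largest zero has its zeros in $(0,1]$, and their product is $1$. That factor is therefore $1-\lambda$, so $k=1$ or $k=r$.

If $k=1$, then $\widetilde P=H_0$. The recurrence $P_{j+1}=(1+\gamma_j-\lambda)P_j-\gamma_jP_{j-1}$ shows that the zeros of $\widetilde P$ have sum $r+\gamma_2+\dots+\gamma_r\le r$. However, the $r$ zeros of $H_0$ are positive, have product $1$ and are not all equal. Their sum exceeds $r$ by the arithmetic–geometric mean inequality. Hence only $\gamma_r$ vanishes, and the claim follows.

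Finally, consider
$$P_{r+1}=(1-\lambda)P_r+\gamma_r\Delta_r$$
at a point of $S\times\{0\}$. Its derivatives with respect to $\gamma_1,\dots,\gamma_{r-1}$ are linearly independent polynomials that vanish at $\lambda=1$. Its derivative with respect to $\gamma_r$ is $\Delta_r$, which does not vanish there by (3.2). The Jacobian is thus nonsingular.

For $\lambda_r<1$ close to $1$, the inverse function theorem gives exactly one solution of (3.1) near each point of $S\times\{0\}$, and this solution is nonsingular. Since $H(1)$ has sign $(-1)^r$, it satisfies $\gamma_r=H(1)/\Delta_r(1)<0$ and lies in $O_r$. By (i) and the claim, there are no other solutions in $O_r$. Hence $D_r$ has the parity of $|S|$, which is odd. ∎

**Remark 3.** If the eigenvalues of $A$ were known in advance, Lemma 3.1 would give termination within $n+1$ iterations for any prescribed stepsizes in $(0,1/\|A\|]$. Short terminating sequences of parameters therefore exist. By Theorem 2.1, they cannot be found in time from function values and gradients.

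**Remark 4.** The restriction on the stepsizes in Lemma 3.1 cannot simply be omitted. For unit steps,
$$P_3=(1-\lambda)^3-(\gamma_1+\gamma_2)\lambda(1-\lambda)-\gamma_1\gamma_2\lambda .$$
Zeros at $2$ and $3$ would require $\gamma_1+\gamma_2=13/6$ and $\gamma_1\gamma_2=5/3$, which is impossible for real numbers.

### 3.2 The method and its termination

**Algorithm 1** (conjugate gradient method with prescribed stepsizes)

**Step 0.** Given $x_0$ and nonzero stepsizes $\alpha_0,\alpha_1,\dots$. Stop whenever a zero gradient is found.

**Step 1.** Apply (1.2) with $\beta_k=0$ until the first index $r$ for which there is a relation $g_r=\sum_{j<r}c_jg_j$.

**Step 2.** Compute the zeros $\lambda_1,\dots,\lambda_r$ of $P_r-\sum_{j<r}c_jP_j$.

**Step 3.** Look for real $\gamma_r,\dots,\gamma_{2r-1}$ such that the polynomial $\widetilde P$ generated by (2.1) from these parameters and $\alpha_{r-1},\dots,\alpha_{2r-1}$ vanishes at $\lambda_1,\dots,\lambda_r$. If they exist, continue (1.2) with $\beta_k=\gamma_k\alpha_{k-1}/\alpha_k$ for $r\le k\le2r-1$.

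**Step 4.** If they do not exist, continue (1.2) with
$$\beta_k=\frac{(1-\alpha_{k-1}\lambda_i)(1-\alpha_k\lambda_i)}{\alpha_k\lambda_i}\quad\text{for }k=r+2(i-1),\ i=1,\dots,r,$$
and with $\beta_k=0$ for the other indices.

**Theorem 3.1.** *Apply Algorithm 1 to (1.1), and let $r\le n$ be the degree of the minimal polynomial of $g_0$ with respect to $A$. If $0<\alpha_k\le1/\|A\|$ for all $k$, the algorithm terminates within $2r$ iterations. For arbitrary prescribed nonzero stepsizes, it terminates within $3r-1$ iterations.*

*Proof.* Since $P_j$ has degree exactly $j$, Step 1 ends at the stated index $r$. The polynomial in Step 2 is then a nonzero multiple of the minimal polynomial of $g_0$. Its zeros are distinct eigenvalues of $A$, and any polynomial in $A$ that vanishes at all of them annihilates $g_{r-1}$.

Because $d_{r-1}=-g_{r-1}$, Step 3 gives $g_{2r}=\widetilde P(A)g_{r-1}=0$ whenever its parameters exist. By Lemma 3.1, they exist if $0<\alpha_k\le1/\|A\|$ for all $k$.

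In Step 4, we have $d_{k-1}=-g_{k-1}$ for each $k=r+2(i-1)$. Hence
$$g_{k+1}=\big[(I-\alpha_kA)(I-\alpha_{k-1}A)-\alpha_k\beta_kA\big]g_{k-1}.$$
The polynomial in brackets vanishes at $\lambda_i$. Taking $i=1,\dots,r$ gives $g_{3r-1}=0$. ∎

Combining Theorems 2.2 and 3.1 gives the exact number of iterations.

**Corollary 3.1.** *Let $n\ge2$ and prescribe any stepsizes in $(0,1/L]$. Among all rules that compute $\beta_k$ from $\mathcal I_k$, the least number of iterations that guarantees termination on every quadratic (1.1) with $0\prec A\preceq LI$ is exactly $2n$.*

## 4 Conclusion and Discussion

For conjugate gradient methods with prescribed stepsizes in $(0,1/L]$, guaranteed termination on quadratics with $0\prec A\preceq LI$ takes exactly $2n$ iterations, twice the number needed with exact line searches. The lower bound holds for arbitrary prescribed nonzero stepsizes and for almost every problem. In particular, the adaptive coefficient of the gradient cannot be removed from the termination theorem of [12], and no formula for the conjugate parameter can compensate for it.

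All results assume exact arithmetic. Algorithm 1 serves to show sharpness: it stores up to $n+1$ gradients, solves a polynomial system, and need not produce descent directions. The constant in Theorem 2.2 depends on $n$ and is not explicit, so that theorem does not give a convergence rate. The lower bound also does not cover stepsize formulas that keep adapting after $x_p$.

One case remains open. With unit steps and no bound on $\|A\|$, our results place the optimal worst-case number of iterations between $2n$ and $3n-1$, and we have not determined its exact value.

## References

1. Alexander, J.C.: The additive inverse eigenvalue problem and topological degree. Proc. Amer. Math. Soc. 70, 5–7 (1978)
2. Ansari-Önnestam, A., Forsgren, A.: Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems. arXiv:2407.03072
3. Dai, Y.H.: Convergence of conjugate gradient methods with constant stepsizes. Optim. Methods Softw. 26, 895–909 (2011)
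4. Dai, Y.H., Kou, C.X.: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. 23, 296–320 (2013)
5. Dai, Y.H., Kou, C.X.: A Barzilai–Borwein conjugate gradient method. Sci. China Math. 59, 1511–1524 (2016)
6. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
7. Dixon, L.C.W.: Conjugate gradient algorithms: quadratic termination without linear searches. J. Inst. Math. Appl. 15, 9–18 (1975)
8. Engler, A.J., Prestel, A.: Valued Fields. Springer, Berlin (2005)
9. Fletcher, R.: A limited memory steepest descent method. Math. Program. 135, 413–436 (2012)
10. Goujaud, B., Taylor, A., Dieuleveut, A.: Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes. arXiv:2210.06367
11. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. 49, 409–436 (1952)
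12. Liu, Z., Ni, Y., Liu, H., Sun, W.: A new subspace minimization conjugate gradient method for unconstrained minimization. arXiv:2303.13345
13. Mudrik, L., Kaminer, I., Khargonekar, P.P.: First-order optimization as minimum-time control. arXiv:2608.13915
14. Nazareth, L.: A conjugate direction algorithm without line searches. J. Optim. Theory Appl. 23, 373–387 (1977)
15. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity 8, 153–175 (1992)
16. Wang, B., Ye, Q.: Stochastic gradient descent with nonlinear conjugate gradient-style adaptive momentum. arXiv:2012.02188
17. Xie, Y., Liu, J.P., Sun, C., Yuan, Y.X.: New gradient methods with 3-dimensional quadratic termination. arXiv:2602.13141
18. Yuan, Y.X.: A new stepsize for the steepest descent method. J. Comput. Math. 24, 149–156 (2006)
19. Yuan, Y.X., Stoer, J.: A subspace study on conjugate gradient algorithms. Z. Angew. Math. Mech. 75, 69–77 (1995)
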